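# Stability of semi-infinite vector optimization problems under random functional perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a semi-infinite vector optimization problem stable if the Pareto solution map is upper and lower semicontinuous at it, in the sense of Berge, under uniform perturbations of all the data. On a compact metric decision space, the unstable problems form a σ-porous set. Nevertheless, a single random perturbation that stabilizes every problem almost surely exists if and only if there is one objective or the space is countable. For two objectives on a compact subset of $\mathbb R^n$, fractional Brownian noise of index $H$, with a random shift of the right-hand side, stabilizes every problem whose objectives are $H$-Hölder. This exponent cannot be lowered. For Lipschitz objectives on an interval with inactive constraints, Brownian noise almost surely produces stability if there are at most two objectives, and almost surely destroys upper semicontinuity if there are three or more.

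**Mathematics Subject Classification** 90C29 · 90C31 · 90C34 · 60G22 · 60J65

**Keywords** Semi-infinite vector optimization · Pareto solution map · Upper semicontinuity · Prevalence · Brownian motion

## 1 Introduction

Let $(\Omega,d)$ be a nonempty compact metric space and $T$ a nonempty compact Hausdorff space. For a compact space $\Theta$, write $C[\Theta,\mathbb R^k]$ for the continuous maps with the uniform norm. Equip
$$P:=C[\Omega,\mathbb R^s]\times C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m]$$
with the sum of the three norms. A parameter $p=(f,g,b)\in P$ determines the problem
$$(\mathrm{SVO})_p:\qquad \min\nolimits_{\mathbb R^s_+}f(x)\quad\text{subject to}\quad x\in C(p),$$
where
$$C(p):=\{x\in\Omega\mid g(x,t)-b(t)\in-\mathbb R^m_+\ \ \forall t\in T\}.$$
Its Pareto and weak Pareto solution sets are denoted by $\mathcal S(p)$ and $\mathcal S^w(p)$. We call $p$ *stable* if $\mathcal S$ is upper and lower semicontinuous at $p$.

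Continuity of weak Pareto solutions was studied by Yu [17] and by Chen and Craven [3]. Xiang and Zhou [16] and Xiang and Yin [15] characterized the semicontinuity of $\mathcal S$ for a fixed feasible set. Chuong, Huy and Yao [4] allowed the constraints to vary too. They showed in particular that upper semicontinuity forces $\mathcal S(p)=\mathcal S^w(p)$, and that this equality is sufficient when $C$ is lower semicontinuous at $p$.

These criteria do not say whether stability is the rule or the exception. In scalar optimization it is the rule, both in the sense of porosity [7] and under nondegenerate Gaussian noise, which makes the minimizer unique [11]. The vector results known to us concern the weak solution map [17], density in convex classes [9], or well-posedness at one efficient point [14]. The usual category argument does not apply to $\mathcal S$, whose graph is not closed. Moreover, the equality $\mathcal S=\mathcal S^w$ can fail throughout a Lipschitz neighborhood of a problem (Example 2.4).

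Our aim is to decide whether a typical problem is stable. Category and probability turn out to give different answers.

1. The unstable problems always form a σ-porous subset of $P$ (Theorem 3.1).
2. If $s\ge2$ and $\Omega$ is uncountable, no noise stabilizes all problems (Theorem 4.3). However, for every $s$, a suitable arbitrarily small noise stabilizes all problems with Hölder data (Theorem 4.4).
3. If $s=2$ and $\Omega\subset\mathbb R^n$, fractional Brownian noise of index $H$, with a random shift of $b$, stabilizes every problem with $H$-Hölder objectives. No convexity or constraint qualification is required, and the exponent is sharp (Theorem 5.1 and Example 5.4).
4. If $s\ge3$, the feasible set is $\Omega=[0,1]$ and $f$ is Lipschitz, Brownian noise destroys upper semicontinuity almost surely (Theorem 6.1).

The change between two and three objectives comes from a spectral inequality: the first Dirichlet eigenvalue of the sphere $S^2$ with one octant removed is less than $3/4$. Weak Pareto points of a Brownian path are two-sided cone points, which Evans [8] studied in the plane. We use the moment method customary for such points, together with the exit time asymptotics of [1,6].

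Section 2 contains definitions and semicontinuity criteria. Section 3 deals with porosity and Sect. 4 with general noise. Sections 5 and 6 treat Gaussian noise for two objectives and for three or more objectives, respectively.

## 2 Preliminaries

Inequalities between vectors are coordinatewise, and $u<v$ means strict inequality in every coordinate. We write $e=(1,\dots,1)$ in any dimension, $|\cdot|_\infty$ for the maximum norm, and $\operatorname{mes}$ for Lebesgue measure. Put
$$G_p(x):=\max_{t,j}\,(g_j(x,t)-b_j(t)).$$
This function is continuous, $C(p)=\{G_p\le0\}$, and $|G_p-G_{p'}|\le\|p-p'\|$.

**Definition 2.1**

(i) Let $F:\Omega\to\mathbb R^s$ and $K\subset\Omega$. A point $x\in K$ is a *weak Pareto point* of $F$ on $K$, written $x\in\mathcal W(F,K)$, if no $y\in K$ satisfies $F(y)<F(x)$. It is a *Pareto point* if no $y\in K$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. Taking $F=f$ and $K=C(p)$ gives $\mathcal S^w(p)$ and $\mathcal S(p)$.

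(ii) $\mathcal S$ is *upper semicontinuous* (usc) at $p$ if each open set containing $\mathcal S(p)$ contains $\mathcal S(p')$ for all $p'$ near $p$. It is *lower semicontinuous* (lsc) at $p$ if each open set meeting $\mathcal S(p)$ meets $\mathcal S(p')$ for all $p'$ near $p$.

(iii) A *Slater point* of $p$ is a point with $G_p(x)<0$. We call $p$ *regular* if its Slater points are dense in $C(p)$.

**Definition 2.2**

(i) A subset of $P$ is *porous* if, for some $\kappa>0$, every ball of radius $\rho$ contains a ball of radius $\kappa\rho$ that misses the subset. A countable union of porous sets is *σ-porous*.

(ii) A *noise* is a random element $\zeta$ of $P$ whose law is carried by a σ-compact set. (This is automatic when $P$ is separable.) It *stabilizes* $p$ if $p+\zeta$ is stable almost surely.

A noise that stabilizes every $p$ exists exactly when stability is *prevalent* in the sense of [10].

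For $x\in C(p)$ let
$$L_p(x):=\{y\in C(p)\mid f(y)\le f(x)\}.$$
This set contains a Pareto solution, namely any minimizer of $\sum_i f_i$ on it. Let $\mathcal S^+(p)$ be the set of $x\in C(p)$ for which no Slater point $y$ satisfies $f(y)<f(x)$. Then $\mathcal S\subset\mathcal S^w\subset\mathcal S^+$, and $\mathcal S^+(p)=\mathcal S^w(p)$ when $p$ is regular. Strict inequalities persist under small perturbations, so $\mathcal S^+$ has a closed graph.

The following criteria adapt [4, Theorems 4.1 and 5.1], with no assumption on $C$.

**Proposition 2.3** *Let $p\in P$.*

(i) *$\mathcal S$ is usc at $p$ if and only if $\mathcal S^+(p)=\mathcal S(p)$.*

(ii) *If every open set meeting $\mathcal S(p)$ contains $L_p(x)$ for some Slater point $x$, then $\mathcal S$ is lsc at $p$.*

*Proof* (i) Sufficiency follows from the closed graph of $\mathcal S^+$ and the compactness of $\Omega$. Conversely, let $x\in\mathcal S^+(p)\setminus\mathcal S(p)$. Obtain $p_\delta$ by adding $\delta\,d(\cdot,x)e$ to $f$ and to $g$, where $\delta>0$. Any $y\ne x$ in $L_{p_\delta}(x)$ would be a Slater point of $p$ with $f(y)<f(x)$. Hence $x\in\mathcal S(p_\delta)$ for all $\delta>0$, although $\mathcal S(p)$ lies in the open set $\Omega\setminus\{x\}$.

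(ii) Let $V$ be open, let $x$ be a Slater point with $L_p(x)\subset V$, and let $p_k\to p$. For large $k$ we have $x\in C(p_k)$, so we may choose $y_k\in\mathcal S(p_k)\cap L_{p_k}(x)$. All cluster points of $(y_k)$ lie in $L_p(x)$. Thus $y_k\in V$ eventually. □

By (i), the parameters at which $\mathcal S$ is not usc form an $F_\sigma$ set. Indeed, for each $k$, the existence of $x\in\mathcal S^+(p)$ and $y\in L_p(x)$ with $|f(x)-f(y)|_\infty\ge1/k$ is a closed condition on $p$.

**Example 2.4** Let $\Omega=[0,1]\cup\{2\}$, with all points feasible. Put $f(x)=(x,-x)$ on $[0,1]$ and $f(2)=(1/2,-2)$. Let $F=f+w$, where $|w|_\infty<1/4$ and $w$ has Lipschitz constant less than $1$. On $[0,1]$, $F_1$ increases, $F_2$ decreases, and $F_1(x)=F_1(2)$ for some $x$. This $x$ is a weak Pareto point dominated by the point $2$. So no such $w$ makes the problem stable.

## 3 Generic continuity of the Pareto solution map

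In this section we show that instability is exceptional in the sense of category.

**Theorem 3.1** *The unstable parameters form a σ-porous subset of $P$.*

*Proof* For $\varepsilon>0$, let $\mathcal O_\varepsilon$ consist of the parameters $p$ with the following property: for each $x\in\mathcal S^+(p)$ there is a Slater point $x'$ with
$$\operatorname{diam}\,(L_p(x)\cup L_p(x'))\le\varepsilon .$$
If $p\in\bigcap_k\mathcal O_{1/k}$, then $L_p(x)=\{x\}$ for all $x\in\mathcal S^+(p)$, and both parts of Proposition 2.3 apply. It therefore suffices to show that $P\setminus\mathcal O_\varepsilon$ is porous.

Fix $p=(f,g,b)$ and $\delta>0$. Round the values of $f$ on $K:=\{G_p\le\delta\}$ down to the lattice $\delta\mathbb Z^s$. Let $q_1,\dots,q_N$ be the minimal elements of the resulting finite, possibly empty, set. Choose $x_i\in K$ whose rounded value is $q_i$. Take disjoint open sets $V_i\ni x_i$ of diameter at most $\varepsilon$ on which
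$$q_i-\tfrac\delta2e<f<q_i+\delta e .$$
Let $\chi_i:\Omega\to[0,1]$ be continuous, equal to $1$ at $x_i$ and zero outside $V_i$. Put $a_i:=q_i-\delta e$ and
$$f':=f+\sum_i\chi_i(a_i-f),\qquad g':=g-2\delta\sum_i\chi_ie,\qquad p':=(f',g',b).$$
Then $\|p'-p\|\le2\delta(\sqrt s+\sqrt m)$. We claim that $p''\in\mathcal O_\varepsilon$ whenever $\|p''-p'\|\le\theta:=\delta/11$.

Each $x_i$ is a Slater point of $p''$. A point $y\in C(p'')$ outside $\bigcup_i V_i$ belongs to $K$, so $f'(y)=f(y)\ge q_j$ for some $j$. It is therefore strictly dominated by $x_j$ in the problem $p''$.

Thus any $x\in\mathcal S^+(p'')$ lies in some $V_i$. Since $x_i$ does not strictly dominate $x$, some coordinate of
$$f'(x)-a_i=(1-\chi_i(x))(f(x)-a_i)$$
is at most $2\theta$. All coordinates of $f(x)-a_i$ lie in $(\delta/2,2\delta)$, so $f'(x)\le a_i+8\theta e$. Consequently every $y\in L_{p''}(x)\cup L_{p''}(x_i)$ satisfies
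$$f'(y)\le a_i+10\theta e<q_i.$$
If $y\notin\bigcup_jV_j$, this gives $q_j<q_i$ for some $j$, contrary to minimality. If $y\in V_j$, it gives $a_j<q_i$. Then $q_j\le q_i$ by the lattice property, so $j=i$. Both sets therefore lie in $V_i$, which proves the claim. □

## 4 Semicontinuity of the Pareto solution map under general noise

In this section we show that lower semicontinuity is always prevalent, whereas upper semicontinuity usually is not.

Fix continuous functions $\chi_i:\Omega\to[0,1]$, $i\ge1$, with the following property: for each point $x$ and each neighborhood $V$ of $x$, some $\chi_i$ equals $1$ near $x$ and vanishes outside $V$.

**Proposition 4.1** *Let $W$ be a random element of $C[\Omega,\mathbb R^s]$ and $\beta$ an atomless real random variable. Suppose that for each $i$ we can write $W=\xi_i\chi_ie+R_i$, where $\xi_i$ is atomless and $\xi_i,R_i,\beta$ are independent. Then, for every $p=(f,g,b)$, the parameter $\tilde p:=(f+W,g,b+\beta e)$ almost surely has these properties: it is regular, $\mathcal S$ is lsc at $\tilde p$, and $\mathcal S(\tilde p)$ is dense in $\mathcal S^w(\tilde p)$. If $p$ is regular, one may take $\beta=0$ instead.*

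*Proof* If $\tilde p$ is not regular, then $\beta$ is a local minimum value of $G_p$. There are only countably many such values, because $\Omega$ has a countable base. So $\tilde p$ is almost surely regular.

Let $\mathcal A_i$ be the set of $q\in P$ such that $\mathcal S^+(q)$ meets $\{\chi_i=1\}$ and $L_q(x)$ meets $\{\chi_i=0\}$ for every Slater point $x$ of $q$. This set is closed.

Suppose that $q\in\mathcal A_i$ is regular, and take $x\in\mathcal S^w(q)$ with $\chi_i(x)=1$. For $\tau>0$ put $q':=q-(\tau\chi_ie,0,0)$. A point of $L_{q'}(x)\cap\{\chi_i=0\}$ would strictly dominate $x$ in $q$, so this intersection is empty. By compactness it remains empty when $x$ is replaced by a nearby Slater point. Hence $q'\notin\mathcal A_i$.

Given $R_i$ and a regular value of $\beta$, at most one value of $\xi_i$ therefore puts $\tilde p$ in $\mathcal A_i$. So $\tilde p$ almost surely avoids all the $\mathcal A_i$. In that case every open set meeting $\mathcal S^w(\tilde p)$ contains $L_{\tilde p}(x)$ for some Slater point $x$. This gives density and, by Proposition 2.3(ii), lower semicontinuity. □

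The proposition applies, for example, to
$$\zeta_\sigma:=\Big(\sum_{i\ge1}2^{-i}\xi_i\chi_ie,\ 0,\ \xi_0e\Big),\tag{4.1}$$
where $\xi_0,\xi_1,\dots$ are independent and uniform on $[0,\sigma]$.

The obstruction to upper semicontinuity is an infinite knapsack problem, suggested by greedy expansions in a non-integer base [13].

**Lemma 4.2** *Let $s\ge2$ and $0<v<1/2<r<1$. On $Z:=\{0,1\}^{\mathbb N}$ and one further point $y$, define*
$$f(z):=\Big(\sum_{k\ge1}z_kr^k,\ -\sum_{k\ge1}z_kv^k,\ 0,\dots,0\Big),\qquad f(y):=(\tfrac12,-2,\dots,-2).$$
*There is $\eta>0$ with the following property. Suppose that $|w|_\infty\le\eta$ and*
$$|w(z)-w(z')|_\infty\le\eta v^k\quad\text{whenever }z,z'\text{ first differ at index }k.\tag{4.2}$$
*Then $F:=f+w$ has a weak Pareto point on $Z\cup\{y\}$ that is not a Pareto point.*

*Proof* Take $\eta<\min\{\frac14,\frac{2r-1}{1-r},\frac{1-2v}{1-v}\}$ and put $c:=F_1(y)$. Then $F_1(0,0,\dots)<c<F_1(1,1,\dots)$. Let $x$ minimize $F_2$ on $\{z\in Z\mid F_1(z)\le c\}$. It has at least one zero digit.

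Suppose that $x$ has a last zero, at index $k$. Replace its tail $0111\dots$ by $1000\dots$. This lowers $f_1$ by $r^k\frac{2r-1}{1-r}$ and $f_2$ by $v^k\frac{1-2v}{1-v}$. By (4.2) it lowers both $F_1$ and $F_2$, which is impossible. So $x$ has infinitely many zeros.

Changing a zero at index $k$ to one lowers $F_2$, and changes $F_1$ by at most $r^k+\eta v^k$. Since $k$ can be arbitrarily large, minimality forces $F_1(x)=c$. Thus $y$ dominates $x$, but not strictly. By the choice of $x$, no point of $Z$ dominates it strictly. □

**Theorem 4.3** *A noise that stabilizes every $p\in P$ exists if and only if $s=1$ or $\Omega$ is countable. If $s\ge2$ and $\Omega$ is uncountable, then for every compact $\mathcal K\subset P$ there is $p$ such that $\mathcal S$ is usc at no point of $p+\mathcal K$.*

*Proof* If $s=1$, then $\mathcal S=\mathcal S^w$. If $\Omega$ is countable, the noise (4.1) almost surely makes each objective injective, and the two solution sets again coincide. In both cases Propositions 2.3 and 4.1 show that (4.1) stabilizes every $p$.

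Now let $s\ge2$, let $\Omega$ be uncountable and let $\mathcal K$ be compact. The objective components $w$ of the members of $\mathcal K$ are uniformly bounded and equicontinuous. Take $r=2/3$, $v=1/3$ and $\eta$ from Lemma 4.2. Choose $\Lambda>0$ with $|w|_\infty\le\Lambda\eta$ for all these $w$.

The space $\Omega$ contains a nonempty perfect set. A Cantor scheme with sufficiently small pieces therefore embeds $Z':=Z\cup\{y\}$ in $\Omega$ in such a way that every $w/\Lambda$ satisfies (4.2). Extend the function $\Lambda f$ of the lemma continuously to $\hat f$ on $\Omega$. Let $\omega$ be a continuous common modulus of continuity of the functions $\hat f+w$, and put
$$f_0:=\hat f+\omega(d(\cdot,Z'))\,e.\tag{4.3}$$
The value of $f_0+w$ at any point is at least its value at a nearest point of $Z'$. Hence weak Pareto points on $Z'$ remain weak Pareto points on $\Omega$.

Take $p=(f_0,0,b)$, with $b$ a constant so large that every point is feasible for every member of $p+\mathcal K$. Lemma 4.2 and Proposition 2.3(i) give the second assertion. Every noise lies in some compact set with probability arbitrarily close to one, so the first assertion follows too. □

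The problem just constructed is rougher than the noise. The next theorem shows that the obstruction disappears once the regularity of the data is prescribed.

**Theorem 4.4** *Let $\mathcal F\subset P$ be a countable union of sets on each of which the functions $(f,G_p)$ are equicontinuous. Then there is a noise of arbitrarily small norm that stabilizes every $p\in\mathcal F$. In particular, this applies to the set of all $p$ for which $f$ and $G_p$ are Hölder continuous.*

*Proof* Write $\mathcal F$ as an increasing union of such sets $\mathcal F_k$. The noise will be $\zeta_\sigma-(ue,ue,0)$, where $u=\sum_ku_k$ is deterministic and $0\le u_k\le a_k$. Start with $a_1=\sigma$.

At step $k$, consider the $\mathbb R^{s+1}$-valued functions
$$\Phi=(f,G_p)-(u_1+\dots+u_{k-1})e,$$
where $p=(f,g,b)$ ranges over $\mathcal F_k$ plus the possible values of $\zeta_\sigma$. They are equicontinuous. Choose a finite set $N_k$ such that every $x$ has some $z\in N_k$ with $|\Phi(x)-\Phi(z)|_\infty\le a_k/2$ for all $\Phi$. Put
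$$\delta_k:=\min\{a_k/8,\ k^{-1}(\#N_k)^{-2}\}.$$
Choose $\rho_k\in(0,1/k]$ such that all $\Phi$ vary by at most $\delta_k$ over distances at most $\rho_k$. Finally, set
$$u_k:=a_k\max\{0,\,1-d(\cdot,N_k)/\rho_k\},\qquad a_{k+1}:=\delta_k/2.$$
Then $0\le\sum_{j>k}u_j\le\delta_k$ and $u\le2\sigma$.

Let $\tilde p$ be the perturbation of a member of $\mathcal F_k$. Denote its objective by $F$, put $\Psi:=(F,G_{\tilde p})$, and let $x\in\mathcal S^+(\tilde p)$. No point $z$ satisfies $\Psi(z)<\Psi(x)$. If $u_k(x)=0$, the defining property of $N_k$ would supply such a point, because $a_k/2-a_k+\delta_k<0$. So $d(x,z)<\rho_k$ for some $z\in N_k$.

Each coordinate of $\Psi(z)-\Psi(x)$ differs from $u_k(x)-a_k$ by at most $2\delta_k$. Hence $a_k-u_k(x)\le2\delta_k$, and
$$|F(z)-F(x)|_\infty\le4\delta_k.\tag{4.4}$$

If $\mathcal S(\tilde p)\ne\mathcal S^w(\tilde p)$, two distinct weak Pareto solutions agree in some objective $F_l$. Suppose their distance exceeds $2\eta>0$. By (4.4), for all large $k$ there are $z,z'\in N_k$ with
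$$d(z,z')>\eta,\qquad |F_l(z)-F_l(z')|\le8\delta_k.$$
By compactness there is $i_0$ such that each pair at distance greater than $\eta$ has $\chi_i(z)=1$ and $\chi_i(z')=0$ for some $i\le i_0$. Thus $F_l(z)-F_l(z')$ has a density bounded by $2^{i_0}/\sigma$. The probability in question is therefore $O((\#N_k)^2\delta_k)=O(1/k)$, and so it is zero.

Letting $\eta\downarrow0$ gives $\mathcal S(\tilde p)=\mathcal S^w(\tilde p)$ almost surely. Propositions 2.3 and 4.1 finish the proof. □

## 5 Continuity of the Pareto solution map for two objectives

In this section $\Omega\subset\mathbb R^n$ and $0<H<1$. We let $W=(W_1,W_2)$ consist of independent fractional Brownian fields of index $H$. These are continuous centered Gaussian fields on $\mathbb R^n$ with $W_l(0)=0$ and $\mathbb E(W_l(x)-W_l(y))^2=|x-y|^{2H}$.

**Theorem 5.1** *Let $s=2$ and $p=(f,g,b)\in P$, where $f$ is Hölder continuous with exponent $H$. Let $\sigma>0$, and let $\beta$ be atomless and independent of $W$. Then $(f+\sigma W,g,b+\beta e)$ is stable almost surely. If $p$ is regular, one may take $\beta=0$ instead.*

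Rescaling the objectives, we assume $\sigma=1$. Constants added to $f$ do not affect stability, and $W$ has stationary increments. So we may also assume $\operatorname{dist}(0,\Omega)>2$. The notation $\lesssim$ hides constants independent of the scales and locations involved.

We use two standard facts; see [2], and [5] for the spectral representation of $W$.

**(a)** Every $h\in C_c^\infty(\mathbb R^n\setminus\{0\},\mathbb R^2)$ lies in the Cameron–Martin space of $W$. The associated centered variables $I(h)$ are linear in $h$ and jointly Gaussian with $W$. They satisfy
$$\mathbb E\,I(h)I(h')=c_{n,H}\int\hat h\cdot\overline{\hat h'}\,|\xi|^{n+2H}d\xi$$
and
$$\mathbb P(W+h\in A)=\mathbb E\Big[\mathbf 1_{\{W\in A\}}\exp\big(I(h)-\tfrac12\mathbb EI(h)^2\big)\Big].\tag{5.1}$$
For $h\ne0$ we have $W=\xi h+R$, where $\xi=I(h)/\mathbb EI(h)^2$ is independent of $R$.

**(b)** If $Y$ is an almost surely finite supremum of a separable family of centered, jointly Gaussian variables of variance at most $v$, then $\mathbb P(Y>\mathbb EY+\lambda)\le\exp(-\lambda^2/(2v))$ for $\lambda>0$.

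Fix smooth functions $\varphi,\psi:\mathbb R^n\to[0,1]$. Require $\psi(x)=1$ for $|x|\le1$ and $\psi(x)=0$ for $|x|\ge2$. Require $\varphi(x)=1$ for $|x|\le2$ and $\varphi(x)=0$ for $|x|\ge3$. For $j\ge1$ and $\varepsilon=2^{-j}$, let $N_j$ be a maximal $\varepsilon$-separated subset of $\Omega$, and define
$$h_{j,z}:=\varepsilon^H\Big(\varphi\big(\tfrac{\cdot-z}{\varepsilon}\big),\ \psi\big(\tfrac{\cdot-z}{\varepsilon}\big)\Big),\qquad z\in N_j,$$
$$D_j(x):=\varepsilon^{-H}\max_{|u-x|\le4\varepsilon}|W(u)-W(x)|_\infty+\max_{z\in N_j,\ |z-x|\le\varepsilon}|I(h_{j,z})|.$$

A minimizer is an exceptional point of the noise, so estimates at a fixed point do not apply to it. The next lemma controls all points at once, on average over the scales.

**Lemma 5.2** $\ \mathbb E\sup_{x\in\Omega}\sum_{j=1}^kD_j(x)\lesssim k$.

*Proof* Define $D_j'$ like $D_j$, with the radii $4\varepsilon,\varepsilon$ replaced by $5\varepsilon,2\varepsilon$. The supremum in question is at most $2\max_{x\in N_k}Y_x$, where $Y_x:=\sum_{j\le k}D_j'(x)$. By scaling, $\mathbb EY_x\lesssim k$.

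The variable $Y_x$ is a supremum of sums
$$\sum_{j\le k}\pm2^{jH}\big(W_{l_j}(u_j)-W_{l_j}(x)\big)+\sum_{j\le k}\pm I(h_{j,z_j}),\qquad |u_j-x|\le5\cdot2^{-j}.\tag{5.2}$$
Put $\gamma:=\min\{H,1-H\}$. For $|a'|\le|a|$ we have
$$\big|\,|a|^{2H}+|a'|^{2H}-|a-a'|^{2H}\big|\lesssim|a|^{H-\gamma}|a'|^{H+\gamma}.$$
So the $i$th and $j$th terms of the first sum have covariance $O(2^{-\gamma|i-j|})$.

For the second sum, use the covariance formula in (a), bounding the Fourier transform of the narrower bump by its supremum. This gives covariance $O(2^{-(n+H)|i-j|})$.

Thus (5.2) has variance $O(k)$. Since $\#N_k\lesssim2^{nk}$, fact (b) and a union bound prove the lemma. □

**Lemma 5.3** *Let $F=f+W$ with $f$ as in Theorem 5.1, and let $K\subset\Omega$ be compact. Then $\operatorname{mes}F_1(\mathcal W(F,K))=0$ almost surely.*

*Proof* Fix $c\in\mathbb R$. Let $\mathcal B$ be the set of continuous $w$ for which $F=f+w$ satisfies $c\in F_1(\mathcal W(F,K))$. This condition is closed in $(w,c)$ under uniform convergence on $\Omega$. By Fubini's theorem it suffices to prove $\mathbb P(W\in\mathcal B)=0$.

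Consider the scalar problem
$$\min\{F_2(x)\mid x\in K,\ F_1(x)\le c\}.\tag{5.3}$$
We have $w\in\mathcal B$ exactly when some minimizer of (5.3) satisfies $F_1=c$. Indeed, all minimizers are weak Pareto points. Conversely, if a weak Pareto point with $F_1=c$ is not a minimizer, then every minimizer must have $F_1=c$.

Fix $M$ so large that $f$ varies by at most $\frac M2\varepsilon^H$ over distances $4\varepsilon$, for all $\varepsilon>0$. Let $\varepsilon=2^{-j}$ and $z\in N_j$. Define $\mathcal B_z$ as the set of $w$ for which (5.3) has a minimizer $x$ with $F_1(x)=c$, $|x-z|\le\varepsilon$ and
$$|F(u)-F(x)|_\infty\le M\varepsilon^H\qquad(u\in K,\ |u-z|\le3\varepsilon).$$

Take $w\in\mathcal B_z$ and replace $F$ by $F':=F-2Mh_{j,z}$. The point $x$ remains feasible in (5.3), and $F_2'(x)=F_2(x)-2M\varepsilon^H$. A point $u$ that is feasible for $F'$ and has $|u-z|>2\varepsilon$ satisfies
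$$F_2'(u)\ge F_2(x)-M\varepsilon^H.$$
For $|u-z|\le3\varepsilon$ this follows from the oscillation bound, and otherwise from the minimality of $x$. So all new minimizers lie within $2\varepsilon$ of $z$, where $F_1'\le c-M\varepsilon^H$. In particular, $w-2Mh_{j,z}\notin\mathcal B$.

The location of the new minimizers also shows that the sets $\mathcal B_z-2Mh_{j,z}$, $z\in N_j$, overlap at most $5^n$ times. With distance measured uniformly on $\Omega$ in $|\cdot|_\infty$, we obtain
$$\sum_{z\in N_j}\mathbb P(W+2Mh_{j,z}\in\mathcal B_z)\le5^n\,\mathbb P\big(0<\operatorname{dist}(W,\mathcal B)\le2M\varepsilon^H\big)\longrightarrow0\tag{5.4}$$
as $j\to\infty$.

Let $A_j$ be the event that $W\in\mathcal B_z$ and $|I(h_{j,z})|\le M$ for some $z\in N_j$. The variance of $I(h_{j,z})$ does not depend on $j$ or $z$. Hence (5.1) and (5.4) give $\mathbb P(A_j)\to0$.

If $W\in\mathcal B$, choose a minimizer $x$ of (5.3) with $F_1(x)=c$. The event $A_j$ occurs whenever $D_j(x)\le M/2$. Therefore
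$$k\,\mathbb P(W\in\mathcal B)\le\sum_{j\le k}\mathbb P(A_j)+\frac2M\,\mathbb E\sup_x\sum_{j\le k}D_j(x).\tag{5.5}$$
Divide by $k$ and let $k\to\infty$. Lemma 5.2 gives $\mathbb P(W\in\mathcal B)\lesssim1/M$, with a constant independent of $M$. Now let $M\to\infty$. □

*Proof of Theorem 5.1* By (a), Proposition 4.1 applies with smooth functions $\chi_i$. It remains to show that almost surely every weak Pareto solution is a Pareto solution. Condition on $\beta$, which fixes the feasible set $K$, and put $F=f+W$.

Suppose that $x\in\mathcal W(F,K)$ is dominated by $y\in K$. Up to exchanging the objectives,
$$F_1(y)=F_1(x),\qquad F_2(y)<F_2(x).$$
Choose small disjoint closed balls $U\ni x$ and $V\ni y$, with rational centers and radii, such that $F_2<F_2(x)$ on $K\cap V$. Then $y$ minimizes $F_1$ on $K\cap V$, and so
$$\min_{K\cap V}F_1\in F_1(\mathcal W(F,K\cap U)).\tag{5.6}$$

For fixed $U,V$, take $\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ equal to $1$ on $V$ and to $0$ on $U$. Write $W=\xi(\chi,0)+R$ as in (a). The set on the right of (5.6) depends only on $R$, and it is null by Lemma 5.3. The left side is $\xi$ plus a function of $R$. So (5.6) has probability zero. There are only countably many pairs $U,V$, which completes the proof. □

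The Hölder exponent in Theorem 5.1 cannot be lowered.

**Example 5.4** Let $\Omega=[0,1]$ and $0<\alpha<H'<H$. Choose $v<1/2<r$ so close to $1/2$ that $\lambda:=r^{1/\alpha}$ satisfies $\lambda<1/2$ and $\lambda^{H'}<v$. Embed the set $Z$ of Lemma 4.2 by $z\mapsto\sum_k z_k\lambda^k$, and take $y=1$. Sequences first differing at index $k$ are then at distance comparable to $\lambda^k$. So the function $f$ of that lemma is $\alpha$-Hölder.

For large $R$, the $H'$-Hölder norm of $W$ is at most $R$ with probability as close to one as we wish. On this event $W/\Lambda$ satisfies the hypotheses of Lemma 4.2, for a sufficiently large constant $\Lambda$. Use (4.3) with an $\alpha$-Hölder extension $\hat f$ and with $\omega(\rho)$ a large multiple of $\rho^\alpha$. Take $g=0$ and $b$ large. We obtain an $\alpha$-Hölder objective $f_0$ for which $\mathcal S$ fails to be usc at $(f_0+W,0,b+\beta e)$ with probability at least any prescribed number less than one.

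## 6 Failure of upper semicontinuity for three or more objectives

In this section $\Omega=[0,1]$, and $B$ is a standard Brownian motion in $\mathbb R^s$. The constraints play no role, and $t$ denotes time.

**Theorem 6.1** *Let $s\ge3$ and $p=(f,g,b)\in P$, with $f$ Lipschitz and $C(p)=[0,1]$. Then, for every $\sigma>0$, almost surely $\mathcal S$ is not usc at $(f+\sigma B,g,b)$.*

Let $\Gamma:=\{x\in\mathbb R^3\mid\max_ix_i>0\}$, and let $\bar B$ consist of the first three coordinates of $B$.

**Lemma 6.2** *There is $\nu\in(0,1/2)$ such that*
$$\pi(\varepsilon,\delta):=\mathbb P\big(\varepsilon e+\bar B(t)\in\operatorname{cl}\Gamma\ \ \forall t\in[0,\delta]\big)$$
*satisfies $\pi(\varepsilon,\delta)\lesssim(\varepsilon/\sqrt\delta)^\nu$ for all $\varepsilon,\delta>0$, and $\pi(\varepsilon,1)\gtrsim\varepsilon^\nu$ for $0<\varepsilon\le1$.*

*Proof* The set $D:=\Gamma\cap S^2$ is a Lipschitz domain of the sphere. Let $\lambda_1$ be its first Dirichlet eigenvalue, and define $\nu>0$ by $\nu(\nu+1)=\lambda_1$. By [1] (see also [6]), the probability that Brownian motion started at $e$ stays in $\Gamma$ until time $t$ is asymptotic to a positive multiple of $t^{-\nu/2}$. Both estimates follow by scaling, since $\operatorname{cl}\Gamma+\varepsilon e\subset\Gamma$.

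It remains to prove $\lambda_1<3/4$. Consider
$$u(x):=\Big(\sum_{i=1}^3\max\{x_i,0\}^2\Big)^{1/2}.$$
This function is Lipschitz and homogeneous of degree one. It vanishes outside $\Gamma$ and has $|\nabla u|=1$ in $\Gamma$. Its squared spherical gradient on $D$ is therefore $1-u^2$. For normalized area, $D$ has measure $7/8$, and $\int u^2=1/2$ by symmetry. So the Rayleigh quotient of $u$ is
$$\frac{7/8-1/2}{1/2}=\frac34.$$
On the positive octant of the sphere, $u\equiv1$. Hence $u$ is not an eigenfunction, and $\lambda_1<3/4$. □

The number $\nu$ is known in elliptic theory as the exponent of the Fichera corner. Its numerical value is about $0.454$, but only the inequality $\nu<1/2$ is used here.

**Lemma 6.3** *Let $s\ge3$ and $M>0$. With positive probability, $B$ has a weak Pareto point $x$ on $[0,1]$ that is not a Pareto point and satisfies*
$$B_1(x)<\min\{B_1(0),B_1(1)\}-M.\tag{6.1}$$

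*Proof* Let $J:=[1/4,3/4]$. For $t\in J$ and $0<\varepsilon\le1$, let $E_t$ be the event that
$$\bar B(u)-\bar B(t)+\varepsilon e\in\operatorname{cl}\Gamma\quad\forall u\in[0,1],\qquad \min\{B_1(0),B_1(1)\}\ge B_1(t)+M.$$
The paths seen forward and backward from $t$ are independent Brownian motions. The conditions imposed on each are increasing in the path. Gaussian vectors with nonnegative covariances are associated [12], so these conditions are positively correlated; apply this first to finite sets of times and pass to the limit. Lemma 6.2 now gives $\mathbb P(E_t)\gtrsim\varepsilon^{2\nu}$, with a constant depending on $M$.

Let $t<t'$ in $J$ and put $\delta=t'-t$. We use the independence of the increments on five intervals. On $E_t\cap E_{t'}$, the intervals $[0,t]$ and $[t',1]$ each carry an event of probability $O(\varepsilon^\nu)$. The first third of $[t,t']$, seen from $t$, and the last third, seen from $t'$, each carry an event of probability $O((\varepsilon/\sqrt\delta)^\nu)$. The increment of $B_1$ over the middle third has density $O(\delta^{-1/2})$. Thus
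$$\mathbb P\big(E_t\cap E_{t'}\cap\{|B_1(t)-B_1(t')|\le2\varepsilon\}\big)\lesssim\varepsilon^{4\nu+1}\delta^{-\nu-1/2}.\tag{6.2}$$

Define
$$\rho_\varepsilon(c):=\int_J\mathbf 1_{E_t}\mathbf 1_{\{|B_1(t)-c|\le\varepsilon\}}\,dt.$$
Then $\mathbb E\int\rho_\varepsilon\gtrsim\varepsilon^{2\nu+1}$. Since $\nu+1/2<1$, the bound (6.2) is integrable over $J^2$, and $\mathbb E\int\rho_\varepsilon^2\lesssim\varepsilon^{4\nu+2}$.

The function $\rho_\varepsilon$ vanishes outside the compact set
$$Y_\varepsilon:=\{c\mid |B_1(t)-c|\le\varepsilon\text{ for some }t\in J\text{ at which }E_t\text{ holds}\}.$$
The Cauchy–Schwarz inequality therefore gives $\mathbb E\operatorname{mes}Y_\varepsilon\gtrsim1$. As $\varepsilon\downarrow0$, these sets decrease to a set $Y$, and dominated convergence gives $\mathbb E\operatorname{mes}Y>0$. By compactness, each point of $Y$ equals $B_1(x)$ for some $x\in\mathcal W(B,[0,1])$ with
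$$\min\{B_1(0),B_1(1)\}\ge B_1(x)+M.$$

Condition on a path on $[0,1]$ with $\operatorname{mes}Y>0$, and continue it to time $2$. The minimum and the endpoint of $B_1$ on $[1,2]$ have a positive joint density on their natural range. So, with positive probability, the minimum is attained at some $y\in(1,2)$ with
$$B_1(y)\in Y,\qquad B_1(2)\ge B_1(y)+M.$$
The increments of the other coordinates are independent of $B_1$. With positive conditional probability we therefore also have $B_l(y)<\min_{[0,1]}B_l$ for every $l\ge2$.

Choose $x$ as above with $B_1(x)=B_1(y)$. No point of $[1,2]$ has a smaller first coordinate, so $x\in\mathcal W(B,[0,2])$. Yet $y$ dominates $x$. Since $M$ was arbitrary, rescaling $[0,2]$ to $[0,1]$ proves the lemma. □

*Proof of Theorem 6.1* By the Cameron–Martin theorem, the laws of $(f-f(0))/\sigma+B$ and $B$ are equivalent. In view of Proposition 2.3(i), it suffices to show that almost surely $B$ has a weak Pareto point that is not a Pareto point. Let $\mathcal K$ be a compact set of paths having no such point. By inner regularity, it is enough to prove $\mathbb P(B\in\mathcal K)=0$.

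Fix $M>0$. Lemma 6.3 gives a bounded set $\mathcal C$ of paths, of Wiener measure $\kappa>0$, having the property stated there. Let $\tilde B$ be an independent copy of $B$. Divide $[0,1]$ into closed intervals $Q$ of length $\varepsilon=2^{-j}$. Obtain $B^Q$ from $B$ by replacing its increments on $Q$ with those of $\tilde B$, rescaled in the Brownian way to $Q$. Each $B^Q$ is a Brownian motion.

Let $A_Q$ be the event that $B\in\mathcal K$ and that, at both ends of $Q$, the value of $B_1$ exceeds $\min_{[0,1]}B_1$ by at most $M\sqrt\varepsilon$. Suppose that $A_Q$ occurs and $\tilde B\in\mathcal C$. Outside the interior of $Q$, the function $B^Q_1$ is then at least the smaller of its values at the ends of $Q$, minus $M\sqrt\varepsilon$.

By (6.1), the inserted weak Pareto point has a smaller first coordinate than all these points. It is thus a weak Pareto point of the whole path $B^Q$, and it is still dominated. So $B^Q\notin\mathcal K$. Moreover, all minimizers of $B_1^Q$ lie in the interior of $Q$.

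Since $\mathcal K$ is equicontinuous and $\mathcal C$ is bounded, we also have $\|B^Q-B\|\le\eta_j$ for a deterministic sequence $\eta_j\to0$. The conditions on the location of the minimizers are mutually exclusive for different $Q$. As each $B^Q$ has the law of $B$, we get
$$\kappa\sum_Q\mathbb P(A_Q)\le\mathbb P\big(0<\operatorname{dist}(B,\mathcal K)\le\eta_j\big)\longrightarrow0.$$

On the other hand, let $B\in\mathcal K$ and let $x$ minimize $B_1$. Some $A_Q$ occurs whenever $|B_1(u)-B_1(x)|\le M\sqrt\varepsilon$ for all $u\in[0,1]$ with $|u-x|\le\varepsilon$. Apply the oscillation part of Lemma 5.2 with $n=1$ and $H=1/2$, and average over $j$ as in (5.5). This gives $\mathbb P(B\in\mathcal K)\lesssim1/M$, with a constant independent of $M$. Letting $M\to\infty$ completes the proof. □

**Corollary 6.4** *Let $\Omega=[0,1]$ and $p=(f,g,b)$, where $f$ is Lipschitz and every point is a Slater point. Let $\sigma>0$ and $\tilde p:=(f+\sigma B,g,b)$. Then, almost surely, $\mathcal S$ is lsc at $\tilde p$, and:*

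(i) *if $s\le2$, then $\mathcal S$ is usc at $\tilde p$ and $\mathcal S(\tilde p)$ is closed;*

(ii) *if $s\ge3$, then $\mathcal S$ is not usc at $\tilde p$ and $\mathcal S(\tilde p)$ is not closed.*

*Proof* Fact (a) holds for any number of coordinates, so Proposition 4.1 applies as in Sect. 5. It gives lower semicontinuity and $\operatorname{cl}\mathcal S(\tilde p)=\mathcal S^w(\tilde p)$. By Proposition 2.3(i), upper semicontinuity is then equivalent to the closedness of $\mathcal S(\tilde p)$. The case $s=1$ is immediate, and the other cases are Theorems 5.1 and 6.1. □

The failure in (ii) concerns upper semicontinuity in the sense of Berge, which is the notion used in [4]. Some dominated points become Pareto solutions under arbitrarily small perturbations, although they lie in the closure of the Pareto set. For $s\ge3$, we do not determine the effect of fractional Brownian noise when $H\ne1/2$ or $n\ge2$.
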